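# How faithful can a chart be? Asymptotically sharp limits of angle-preserving embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Fischer and Ma proposed to embed data on a sphere by minimizing the mean squared error of the angles of all triangles. We determine how small this error can be made, in the worst case over finite Euclidean data sets of any size and dimension, as the target dimension $k$ grows. On the sphere the optimum is $(2/3+o(1))/k$, and it is the same in Euclidean and hyperbolic space. Linear maps, even when fitted to the data, achieve exactly $(3/4+o(1))/k$. If the target may be any $k$-dimensional Riemannian manifold, chosen after seeing the data, the optimum is $(1/3+o(1))/k$. The lower bounds for unrestricted embeddings all come from one explicit data set, consisting of orthogonal vectors of exponentially growing lengths. As this data set grows, its root mean square angle error is at least $30^\circ-o(1)$ on every surface and at least $36.7^\circ-o(1)$ on the 2-sphere.

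## 1 Introduction

Low-dimensional embeddings are used to look at data and to compress it. Either use requires knowing how much of the original geometry can survive. When an embedding is poor, we want to know whether a better optimizer or a better target space would help, or whether the dimension itself is the obstacle.

The MERCAT method of Fischer and Ma [1] measures an embedding by its *angles*. It places the data on the sphere $\mathbb S^2$ and minimizes the mean squared difference between the angles of each data triangle and those of its geodesic image. The criterion gives small and large triangles the same weight, and it makes sense on any Riemannian manifold. The theory in [1] concerns the estimation and subsampling of the input angles. It leaves open how well these angles can be reconstructed, and what is gained by the two main design choices: *free optimization of the points* and *a curved target*.

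We answer these questions for worst-case data, up to a factor $1+o(1)$ as the target dimension $k\to\infty$.

| Allowed embeddings | Optimal worst-case mean squared angle error |
|---|---|
| Linear maps to $\mathbb R^k$, fitted to the data | $(3/4+o(1))/k$ |
| All maps to $\mathbb S^k$, to $\mathbb R^k$, or to $\mathbb H^k$ | $(2/3+o(1))/k$ |
| All maps to a $k$-manifold fitted to the data | $(1/3+o(1))/k$ |

Our **contributions** are (i) an **explicit hard data set**, with lower bounds in every dimension $k\ge2$, (ii) a **nonlinear embedding** that asymptotically matches the lower bound in constant curvature, (iii) a **construction of target manifolds** that matches the bound for general targets, and (iv) a **sharp bound for linear maps**, which shows that nonlinearity is needed.

## 2 Related Work

The Johnson–Lindenstrauss lemma [2] preserves all distances among $n$ points up to $1\pm\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$. For its optimality see [3, 4]. Magen [5] gave a counterpart for angles. Averaging the error removes the dependence on $n$. The work closest to ours is that of Bartal, Fandina and Neiman [6] and Bartal, Fandina and Larsen [7]. They show that dimension $\Theta(\varepsilon^{-2})$ is optimal for stress and other averages of *distance* errors. These results hold up to constant factors and for Euclidean targets.

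For angles, the classical variance of a sample correlation coefficient [8] shows that a Gaussian projection changes an angle $\theta$ by about $\sin^2\theta/k$ in mean square. This gives the upper bound $(3/4+o(1))/k$, which we regard as known. We know of no better bound for the loss of [1], and of no earlier quantitative lower bound for it. Gunaratne, Kobourov and Miller [9] study a class-based variant of the loss empirically. Balister et al. [10] ask which lists of angles can be realized exactly. Curved targets are compared experimentally, for graph distances, in [11, 12].

Our proofs borrow several ideas. The lower bound uses the inequalities of Welch [13] and Sidelnikov [14], and the method of bounding an energy by a positive definite minorant (see [15]). The upper bound combines the use of exact norms in random projections [16] with the exact treatment of a small subspace, as in Hutch++ [17]. We choose that subspace by a potential argument modeled on correlation rounding [18].

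## 3 Limits of angle-preserving embeddings

### 3.1 Formal description

A *data set* $X$ consists of $n\ge3$ distinct points of some $\mathbb R^d$. A *target* $M$ is a complete connected Riemannian manifold of dimension $k\ge2$. An *embedding* $Y$ consists of $n$ distinct points of $M$, any two joined by a unique shortest geodesic. Angles in $Y$ are measured between these geodesics.

**Objective.** The loss is
$$\mathcal L^2(X,Y)=\frac1{3\binom n3}\sum_i\ \sum_{\substack{j<l\\ j,l\ne i}}\big(\angle X_jX_iX_l-\angle Y_jY_iY_l\big)^2 .$$
This is the square of Eq. (1) in [1], apart from a normalizing factor $1-2/n$ that affects none of our results. We write
$$\mathcal D(M)=\sup_X\inf_{Y\subset M}\mathcal L^2(X,Y).$$
We define $\mathcal D_{\rm any}(k)$ in the same way, with the infimum also running over all targets of dimension $k$. For $\mathcal D_{\rm lin}(k)$ the infimum runs only over $Y=AX$, where $A:\mathbb R^d\to\mathbb R^k$ is linear and injective on $X$.

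Throughout, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

### 3.2 Constructions and proof strategies

**A hard data set.** Let $f_1,\dots,f_n$ be orthonormal and put
$$X^*=\{2^if_i:1\le i\le n\}.$$
Almost every triangle of $X^*$ has angles close to $(\pi/2,\pi/2,0)$. Seen from one point, the later points lie in nearly orthogonal directions. A $k$-dimensional tangent space cannot reproduce this, and one right angle per triangle incurs squared error $1/k$ on average.

In constant curvature the second right angle should incur the same error. A single triangle can avoid part of this cost by opening its third angle. We show that such savings cannot win on average, using a positive definite kernel in the *logarithms of the side lengths*.

**A matching embedding.** We keep a small affine subspace exactly. We project the residuals at random and then restore their lengths.

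> **Algorithm 1** (for large $k$)
>
> 1. Set $\eta=k^{-1/5}$, $m_0=\lceil\eta^{-4}\rceil$ and $\ell=k-2m_0$.
> 2. Draw $m$ uniformly from $\{m_0,\dots,2m_0-1\}$. Let $V$ be the affine hull of $m$ data points, called landmarks, drawn uniformly with replacement.
> 3. Write $X_i=p_i+r_ie_i$, where $p_i$ is the nearest point of $V$ and $r_i=|X_i-p_i|$. Put $e_i=0$ if $r_i=0$.
> 4. Draw $G\in\mathbb R^{\ell\times d}$ with independent $N(0,1/\ell)$ entries.
> 5. Return $F_V(X_i)=\big(p_i,\ r_i\,Ge_i/|Ge_i|\big)\in V\times\mathbb R^\ell\subset\mathbb R^k$. The second component is $0$ if $r_i=0$.

In most triangles, each residual is either negligible or nearly orthogonal to the other two. This holds however many scales the data contain.

### 3.3 Theoretical guarantees

All proofs are in the Appendix. Let $U,U'$ be independent uniform unit vectors in $\mathbb R^k$, and put $\mu_k=\mathbb E\arcsin^2\langle U,U'\rangle$. Then $\mu_k\ge1/k$ and $\mu_2=\pi^2/12$. Our first result concerns the hard data set.

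**Theorem 1 (Limitation of all embeddings).** *Let $k\ge2$ and $n\ge3$. Every embedding $Y$ of $X^*$ in a $k$-dimensional target $M$ satisfies $\mathcal L^2(X^*,Y)\ge\Lambda-C/n$, where*

- *(a) $\Lambda=\mu_k/3\ge 1/(3k)$ for every $M$;*
- *(b) $\Lambda=2/(3k)$ for $M=\mathbb R^k$;*
- *(c) $\Lambda=\frac2{3k}\big(1-C\sqrt{(\log k)/k}\big)$ for $M=\mathbb S^k$ and $M=\mathbb H^k$;*
- *(d) also $\Lambda=\mu_k/2$ for $M=\mathbb S^k$.*

The term $C/n$ is negligible once $n/k\to\infty$. The next result shows that, for large $k$, no data set is harder to leading order.

**Theorem 2 (Matching embeddings).** *Let $k\ge2$. Every data set has*

- *(a) an embedding in each of $\mathbb R^k,\mathbb S^k,\mathbb H^k$ with $\mathcal L^2\le\frac2{3k}(1+Ck^{-1/5})$;*
- *(b) an embedding in a closed $k$-manifold, depending on the data, with $\mathcal L^2\le\frac1{3k}(1+Ck^{-1/5})$.*

For large $k$, Algorithm 1 achieves (a) in $\mathbb R^k$ in expectation. It cannot be replaced by PCA or by any other linear method.

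**Theorem 3 (Limitation of linear maps).** $\mathcal D_{\rm lin}(k)=\frac3{4k}\big(1+O(k^{-1/2})\big)$.

Together these results give the table in the introduction. As $k\to\infty$,
$$k\,\mathcal D_{\rm lin}(k)\to\tfrac34,\qquad k\,\mathcal D(\mathbb S^k),\ k\,\mathcal D(\mathbb R^k),\ k\,\mathcal D(\mathbb H^k)\to\tfrac23,\qquad k\,\mathcal D_{\rm any}(k)\to\tfrac13 .$$

## 4 Examples

**Two-dimensional targets.** On $\mathbb S^2$, the target used by MERCAT, Theorem 1(d) gives $\mathcal L(X^*,Y)\ge\pi/\sqrt{24}-O(1/n)$. The constant exceeds $36.7^\circ$. On any surface, whatever its metric and genus, Theorem 1(a) gives $\mathcal L(X^*,Y)\ge30^\circ-O(1/n)$.

**Equidistant data.** The regular simplex $\{f_i\}$ is a natural guess for the worst case, but for large $k$ it is easier than $X^*$. Apply $F_V$ with $V=\{0\}$ and $\ell=k$. Lemma 3 and formula (8) below give $\mathbb E\mathcal L^2\le 1/(2k)+O(k^{-3/2})$.

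## 5 Discussion and Conclusion

For worst-case data and large $k$, optimizing the points freely reduces the squared angle loss of the best linear map by a factor $8/9$. Constant curvature gives no further gain to leading order. An arbitrary target geometry halves the loss and can do no better. The manifolds that achieve this are built from the data, so they mark a limit rather than provide a practical method.

Our constants concern the angle loss in Eq. (1) of [1]. We do not claim them for the cosine loss used in its implementation. We also do not determine the exact optimum for $k=2$. Finally, $X^*$ has exponentially large aspect ratio, and the sharp constant for data with bounded aspect ratio remains open.

## A Theory

### A.1 Proof of Theorem 1

**Reduction to one vertex.** For $i<j<l$, the angles at $X^*_i$ and $X^*_j$ have cosines in $[0,2^{j-l}]$. The three angles are therefore $(\pi/2,\pi/2,0)+O(2^{j-l})$. Replacing them by $(\pi/2,\pi/2,0)$ changes $\mathcal L^2$ by $O(1/n)$.

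Fix $i$ and let $m=n-i$. For distinct $j,l>i$, let $\alpha$ be the angle of the triangle $Y_iY_jY_l$ at $Y_i$, and let $\beta\ge\gamma$ be its other two angles. Put
$$\delta=\pi/2-\alpha,\qquad c_{jl}=\delta^2+(\beta-\pi/2)^2+\gamma^2,\qquad E_i=\sum_{i<j<l}c_{jl}.$$
Matching the larger angle with $\pi/2$ and the smaller with $0$ can only reduce the error. Hence $\mathcal L^2\ge\sum_iE_i/\big(3\binom n3\big)-C/n$. Since $\sum_{m<n}m^2\ge2\binom n3$, it suffices to prove, for $\Lambda\ge 0$,
$$E_i\ge\tfrac32\Lambda m^2-Cm. \tag{1}$$

**Part (a).** Let $u_j$ be the unit tangent vector at $Y_i$ pointing to $Y_j$, so that $\sin\delta=\langle u_j,u_l\rangle$. Expanding $\|\sum_ju_j^{\otimes2p}-m\,\mathbb EU^{\otimes2p}\|^2\ge0$ gives the Welch–Sidelnikov inequality
$$\sum_{j,l}\langle u_j,u_l\rangle^{2p}\ge m^2\,\mathbb E\langle U,U'\rangle^{2p}. \tag{2}$$
For $p=1$ the right side is $m^2/k$. The function $\arcsin^2$ has an even power series with nonnegative coefficients on $[-1,1]$. Summing (2) and removing the diagonal gives
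$$\sum_{j<l}\delta^2\ge\tfrac12\mu_km^2-Cm. \tag{3}$$
As $c_{jl}\ge\delta^2$, this proves (a).

**Triangles in constant curvature.** Let the curvature be $\kappa\in\{0,1,-1\}$, and let $b_j$ be the distance from $Y_i$ to $Y_j$. Put $t_j=b_j$, $\tan(b_j/2)$ or $\tanh(b_j/2)$, respectively. For a pair $j,l$ define
$$\rho=\min\Big(\frac{t_j}{t_l},\frac{t_l}{t_j}\Big),\quad s=\tan\frac\delta2,\quad \psi=\arctan\frac{\rho-s}{1-\rho s},\quad \omega=\arg\big(1+\kappa t_jt_le^{\mathrm i\alpha}\big).$$
Here $(s,\rho)\neq(1,1)$ because $Y_j\ne Y_l$.

In the standard conformal model centered at $Y_i$, the vertices are $0$, $z=t_j$ and $z'=t_le^{\mathrm i\alpha}$. The isometry $\zeta\mapsto(\zeta-z)/(1+\kappa\bar z\zeta)$ moves $z$ to the origin. It shows that the angle at $z$ equals that of the flat triangle $0,z,z'$, plus $\omega$. By symmetry the same holds at $z'$. Thus $\beta+\gamma-\pi/2=\delta+2\omega$.

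The flat law of tangents gives $\tan\frac{\beta-\gamma}2=\frac{1-\rho}{1+\rho}\cdot\frac{1+s}{1-s}$, that is, $\frac{\beta-\gamma}2=\frac\pi4-\psi$. Consequently
$$c_{jl}=\delta^2+\tfrac12(\delta+2\omega)^2+2\psi^2. \tag{4}$$
The cases $\alpha\in\{0,\pi\}$ follow by continuity.

**Part (d).** On the sphere $\omega\ge0$, so $c_{jl}\ge\frac32\delta^2$ when $\delta\ge0$. When $\delta<0$ we have $\psi\ge\arctan|s|=|\delta|/2$, with the same conclusion. Now use (3).

**Part (b).** The following inequality is proved in A.4.

**Lemma 1.** *Let $K(\rho)=(3\rho^3-\rho)/2$. For $|\delta|\le\pi/2$ and $0<\rho\le1$, with $s,\psi$ as above and $(s,\rho)\ne(1,1)$,*
$$\tfrac32\delta^2+2\psi^2\ge2\sin^2\delta+K(\rho).$$

The function $\tau\mapsto K(e^{-|\tau|})$ has Fourier transform
$$\frac9{9+\xi^2}-\frac1{1+\xi^2}=\frac{8\xi^2}{(9+\xi^2)(1+\xi^2)}\ge0,$$
so it is positive definite. Since $\rho=e^{-|\log t_j-\log t_l|}$, the sum of $K(\rho)$ over all ordered pairs, including the diagonal, is nonnegative. Combine this with (2) for $p=1$ and remove the diagonal. For any $m'$ of the later points we obtain
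$$\sum_{j<l}\big(\tfrac32\delta^2+2\psi^2\big)\ge\frac{m'^2}k-\frac32m'. \tag{5}$$
In $\mathbb R^k$ we have $\omega=0$, so (4) and (5) give (1).

**Part (c).** Call $j$ *far* if $t_j>1/k$. We split the far indices into at most $J=\lceil\log_2k\rceil+1$ classes. There is one class for each dyadic range of $t_j$ in $(1/k,1]$. On the sphere there is one more class, for $t_j>1$.

Two indices in the same class satisfy $c_{jl}\ge1/8$:

- In a dyadic class, $\frac12\le\rho\le|s|+|\tan\psi|\le\frac2\pi|\delta|+\frac4\pi|\psi|$. Cauchy–Schwarz and (4) give $\rho^2\le2c_{jl}$.
- If $t_j,t_l>1$, then $\omega\ge\alpha/2$. Hence $\delta+2\omega\ge\pi/2$ and $c_{jl}\ge\pi^2/8$.

If there are $q$ far indices, it follows that $E_i\ge(q^2/J-q)/16$. This proves (1) when $q\ge4m\sqrt{J/k}$.

Otherwise we discard the far indices. Each remaining pair has $|\omega|\le\arcsin(k^{-2})$, so $c_{jl}\ge\frac32\delta^2+2\psi^2-5k^{-2}$. By (5),
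$$E_i\ge\frac{m^2}k\Big(1-8\sqrt{J/k}-\frac5{2k}\Big)-\frac32m .$$
This proves (1) and completes the proof. ∎

### A.2 Proof of Theorem 2

For unit vectors $u,v$ at angle $\theta$, define
$$N(u,v)=\frac{|u+v|}{2|u-v|}(u-v)(u-v)^\top-\frac{|u-v|}{2|u+v|}(u+v)(u+v)^\top,$$
with $N=0$ if $u=\pm v$. The map $z\mapsto zz^\top/|z|$ is Lipschitz, so $N$ is Lipschitz in $(u,v)$. This will make our estimates uniform over thin triangles.

**Lemma 2.** *We have $\|N\|_F^2=2\sin^2\theta$. If $T$ is linear and the form $Z=T^\top T-I$ has norm at most $\varepsilon\le1/2$ on the span of $u,v$, then*
$$\angle(Tu,Tv)=\theta+\tfrac12\langle Z,N(u,v)\rangle+O(\varepsilon^2).$$

*Proof.* The case $u=\pm v$ is trivial. Otherwise write $u,v=\cos\frac\theta2\,b\pm\sin\frac\theta2\,h$ with $b,h$ orthonormal. Then $N=\sin\theta\,(hh^\top-bb^\top)$. Restrict $Z$ to this plane. The new angle is the argument of
$$(1+Z_{bb})\cos^2\tfrac\theta2-(1+Z_{hh})\sin^2\tfrac\theta2+\mathrm i\sin\theta\sqrt{\det(I+Z)} .$$
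This number has modulus $|Tu||Tv|\ge1/2$, so its argument has uniformly bounded second derivatives in $Z$. The linear term is $\frac12\sin\theta\,(Z_{hh}-Z_{bb})$. ∎

For the Gaussian matrix $G$ and $Z=G^\top G-I$, we use the standard facts
$$\mathbb E(u^\top Zv)(u'^\top Zv')=\frac{\langle u,u'\rangle\langle v,v'\rangle+\langle u,v'\rangle\langle v,u'\rangle}{\ell},\qquad \mathbb E\varepsilon^4\le\frac C{\ell^2}. \tag{6}$$
Here $\varepsilon$ is the norm of the form $Z$ on any fixed subspace of dimension at most three.

Fix any affine subspace $V$ and $\ell\ge2$. Almost surely $G$ is injective on the span of any two residuals, so $F_V$ is injective on $X$.

Consider a data triangle with vertices labeled $1,2,3$. Let $d_i$ be the length of the shorter side at vertex $i$. Let $N_a$ be the matrix $N$ of the two unit side vectors at vertex $a$. Let $\Delta_a$ be the change of the angle at $a$ under $F_V$. Call $H\subset\{1,2,3\}$ *$\eta$-admissible* if

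- $r_i>0$ for $i\in H$, and $|\langle e_i,e_j\rangle|\le\eta$ for distinct $i,j\in H$;
- $r_i\le\eta d_i$ for $i\notin H$.

**Lemma 3.** *Every triangle satisfies $\mathbb E\Delta_a^2\le C/\ell$. If $H$ is $\eta$-admissible, then*
$$\ell\,\mathbb E\Delta_a^2\le\sum_{i<j\in H}(e_i^\top N_ae_j)^2+C\eta+C\ell^{-1/2}.$$

*Proof.* Translate so that $0\in V$. Restrict the form $Z$ to $W=\operatorname{span}(e_1,e_2,e_3)$, and let $\varepsilon$ be its norm. Suppose first that $\varepsilon$ is below a small absolute constant.

Put $B=(I+Z)^{1/2}$ and $\Phi(x)=|x|Bx/|Bx|$ on $W$, with $\Phi(0)=0$. The image triangle is congruent to the one with vertices $p_i+\Phi(r_ie_i)$. The map $\Phi$ is positively homogeneous, and its derivative is $I+O(\varepsilon)$ away from $0$. So $\Phi-\mathrm{id}$ is $O(\varepsilon)$-Lipschitz, and $|\Delta_a|\le C\varepsilon$. This bound is trivial for larger $\varepsilon$, and the first claim follows from (6).

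For the second claim we may now assume that $\eta$ is small. Again let $\varepsilon$ be small. Put $W_H=\operatorname{span}(e_i:i\in H)$. Let $T$ be the linear map with $Te_i=\Phi(e_i)$ for $i\in H$ and $T=I$ on $W_H^\perp$. Then $\|T-I\|=O(\varepsilon)$.

The image of vertex $i$ equals $TX_i$ if $i\in H$. Otherwise it lies within $O(\varepsilon r_i)=O(\varepsilon\eta d_i)$ of $TX_i$. By Lemma 2,
$$\Delta_a=\tfrac12\langle T^\top T-I,N_a\rangle+O(\eta\varepsilon+\varepsilon^2).$$

All unit side vectors lie within $O(\eta)$ of $V\oplus W_H$, so we may restrict both forms to this space at a cost of $O(\eta\varepsilon)$. There $T^\top T-I$ vanishes whenever one argument lies in $V$. Its value at $(e_i,e_j)$ is $\langle\Phi(e_i),\Phi(e_j)\rangle-\langle e_i,e_j\rangle$. This is $0$ for $i=j$, and $e_i^\top Ze_j+O(\eta\varepsilon+\varepsilon^2)$ for $i\ne j$. The vectors $e_i$, $i\in H$, are orthonormal up to $O(\eta)$, so
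$$\Delta_a=\sum_{i<j\in H}(e_i^\top Ze_j)(e_i^\top N_ae_j)+O(\eta\varepsilon+\varepsilon^2). \tag{7}$$
This too is trivial for larger $\varepsilon$. Square (7) and apply (6). ∎

The next lemma is the source of the constants $2/3$ and $1/3$.

**Lemma 4.** *If $H$ is $\eta$-admissible, then*
$$\sum_{a=1}^3\sum_{i<j\in H}(e_i^\top N_ae_j)^2\le2+C\eta,\qquad\sum_{a=1}^3\sum_{i<j\in H\setminus\{a\}}(e_i^\top N_ae_j)^2\le1+C\eta .$$

*Proof.* We may assume that $\eta$ is small and $0\in V$. Move $X_i$ to $p_i$ for $i\notin H$. Then apply a linear map $I+O(\eta)$ that fixes $V$ and makes $(e_i)_{i\in H}$ an orthonormal basis of its span. The unit side vectors, and hence the matrices $N_a$, change by $O(\eta)$. So it suffices to treat $\eta=0$.

A collinear triangle has all $N_a=0$. Assume therefore that the area $S$ is positive. Put
$$w_1=r_2^2r_3^2,\qquad w_2=r_1^2r_3^2,\qquad w_3=r_1^2r_2^2,\qquad P=w_1+w_2+w_3.$$
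Let $tX_2+(1-t)X_3$ be the foot of the altitude from $X_1$, and put $q_1=t^2+(1-t)^2$. Define $q_2,q_3$ likewise.

By the law of cosines, the derivatives of the three angles with respect to $|X_2-X_3|^2$ are $(1,-t,t-1)/(4S)$. Suppose $2,3\in H$. Changing $\langle e_2,e_3\rangle$ from $0$ to $g$ changes $|X_2-X_3|^2$ by $-2r_2r_3g$ and preserves the other sides. Comparison with Lemma 2 gives
$$(e_2^\top N_ae_3)_{a=1,2,3}=\frac{r_2r_3}{2S}\,(-1,\ t,\ 1-t). \tag{8}$$
Pairs not contained in $H$ have weight $w_a=0$. The two sums in the lemma are thus $\sum_aw_a(1+q_a)/(4S^2)$ and $P/(4S^2)$.

Project the base and the altitude onto $V^\perp$. By Cauchy–Schwarz,
$$4S^2\ge(r_2^2+r_3^2)\big(r_1^2+t^2r_2^2+(1-t)^2r_3^2\big)\ge w_2+w_3+w_1(|t|+|1-t|)^2\ge P+w_1(q_1-1)_+ .$$
The same holds at the other vertices. In particular $P\le4S^2$, which is the second claim.

The altitude to a longest side has its foot inside that side, so at least one $q_a$ is at most $1$. Therefore
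$$\sum_aw_a(1+q_a)=2P+\sum_aw_a(q_a-1)\le2P+2(4S^2-P)=8S^2. \qquad∎$$

Call a triangle *good* if $|\langle e_i,e_j\rangle|\le\eta$ for all distinct vertices $i,j$ with $r_i>\eta d_i$. In a good triangle the set $H=\{i:r_i>\eta d_i\}$ is $\eta$-admissible.

**Lemma 5.** *Let $\eta\le1/2$ and draw $V$ as in Algorithm 1. The expected fraction of triangles that are not good is $O(\eta)$.*

*Proof.* Draw an infinite sequence of independent uniform landmarks. Let $r_i^{(m)}$ be the distance from $X_i$ to the affine hull of the first $m$. Let $i,j,l$ be further independent uniform indices.

Let $R_i$ be the least radius for which the closed ball about $X_i$ contains at least $\eta n$ data points. Then
$$\Pr(|X_i-X_j|<R_i)\le\eta,\qquad\Pr(r_i^{(m_0)}>R_i)\le(1-\eta)^{m_0}\le\eta .$$

Clip $r_i^{(m)}/R_i$ to the interval $[\eta/2,1]$ and let $\Psi_m$ be its logarithm. Put $\Psi_m=0$ if $R_i=0$. The sequence $\Psi_m$ is nonincreasing, with total decrease at most $\log(2/\eta)$.

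Let $\mathcal E_m$ be the event that $\eta R_i<r_i^{(m)}\le R_i$ and that the residual directions at stage $m$ satisfy $|\langle e_i,e_j\rangle|>\eta$. Adding $X_j$ as a landmark multiplies $r_i^{(m)}$ by $\sqrt{1-\langle e_i,e_j\rangle^2}$. On $\mathcal E_m$ this would lower $\Psi_m$ by at least $\eta^2/2$. Since $X_j$ is distributed as the next landmark,
$$\Pr(\mathcal E_m)\le2\eta^{-2}\,\mathbb E(\Psi_m-\Psi_{m+1}).$$
The average of this bound over $m_0\le m<2m_0$ is at most $2\eta^2\log(2/\eta)=O(\eta)$.

Suppose that $i,j,l$ are distinct and the ordered pair $(i,j)$ violates goodness. Then $d_i<R_i$, or $r_i^{(m)}>R_i$, or $\mathcal E_m$ occurs. This has probability $O(\eta)$. A triangle has six ordered pairs, and $i,j,l$ are distinct with probability at least $2/9$. ∎

**Part (a).** We may assume that $k$ is large, since $\mathcal L\le\pi$ always. By Lemmas 3 and 4, the three squared errors of a good triangle have expected sum at most $(2+C\eta+C\ell^{-1/2})/\ell$. For any other triangle the expected sum is at most $C/\ell$. By Lemma 5 and $\ell=k(1-O(k^{-1/5}))$,
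$$\mathbb E\mathcal L^2\le\frac2{3k}(1+Ck^{-1/5}).$$
Fix an outcome that satisfies this bound. To pass to $\mathbb S^k$ or $\mathbb H^k$, shrink it by a factor tending to $0$ and apply the exponential map at a point. All angles converge to their Euclidean values.

**Part (b).** A general target lets each vertex use its own projection.

**Lemma 6.** *Let $k\ge2$. For each $a\le n$, let $u_{aj}$, $j\ne a$, be distinct unit vectors in $\mathbb R^k$. Then some closed $k$-manifold contains an embedding $Y$ with $\angle Y_jY_aY_l=\angle(u_{aj},u_{al})$ for all distinct $a,j,l$.*

*Proof.* Take flat open unit balls $B_a$ with centers $Y_a$. For each pair $a,j$, take a dumbbell in $\mathbb R^k$: two unit balls with centers at distance $3$, together with a thin open tube around the segment joining the centers. Identify its balls isometrically with $B_a$ and $B_j$, so that the segment leaves the centers in directions $u_{aj}$ and $u_{ja}$. For thin enough tubes, this yields a flat manifold containing the graph $\Gamma$ of all the segments.

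Consider a path from $Y_a$ to $Y_j$. If it visits a third ball, its length is at least $4$. Otherwise it stays in $B_a$, $B_j$ and the tubes attached to them. This region maps to $\mathbb R^k$ by a local isometry that is the identity on the dumbbell of $a,j$. So the path has length at least $3$, with equality only for the segment.

Now double a compact connected neighborhood of $\Gamma$ with smooth boundary. Extend the flat metric from a smaller neighborhood of $\Gamma$ to this closed manifold. Multiply the metric by a smooth factor that is at least $1$ and equals $1$ near $\Gamma$. Make the factor so large further out that no path of length at most $3$ from $\Gamma$ leaves the smaller neighborhood. The segments remain the unique shortest paths. ∎

For each $a$, let $V_a$ be the affine hull of $V\cup\{X_a\}$. Its dimension is less than $2m_0$, so $F_{V_a}$ maps into $\mathbb R^k$. Let $u_{aj}$ be the direction of $F_{V_a}(X_j)-F_{V_a}(X_a)$.

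Consider a triangle that contains $a$ and is good for $V$, with $H$ as above. Passing to $V_a$ makes the residual of $X_a$ zero and lengthens no residual. For $j\in H\setminus\{a\}$ the new residual is $r_j(e_j-\langle e_j,e_a\rangle e_a)$, whose direction is $e_j+O(\eta)$. Thus $H\setminus\{a\}$ is $O(\eta)$-admissible for $V_a$.

Apply Lemma 3 at each vertex $a$ with the subspace $V_a$, and add the results using the second bound of Lemma 4. The three squared errors have expected sum at most $(1+C\eta+C\ell^{-1/2})/\ell$. The other triangles are handled as in (a). Fix an outcome whose mean squared error is at most the expectation. Perturb the directions at each vertex slightly to make them distinct, and apply Lemma 6. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Take $A=G$ with $\ell=k$. By Lemma 2 and (6), an angle $\theta$ has mean squared error $\sin^2\theta/k+O(k^{-3/2})$. The squared sines of a triangle sum to at most $9/4$, which gives the bound.

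**Lower bound.** Let $X$ consist of $n$ independent standard Gaussian points in $\mathbb R^d$. The sets
$$\{(x,y,z):\langle A(y-x),A(z-x)\rangle\ge\tau|A(y-x)||A(z-x)|\},$$
indexed by $(A,\tau)$, form a semialgebraic family and so have finite VC dimension. An average over all triples is an average of averages over $\lfloor n/3\rfloor$ disjoint triples. The Vapnik–Chervonenkis theorem therefore applies. As $n\to\infty$, the empirical distribution function of the angles of $AX$ converges in probability to its population version, uniformly in the argument and in $A\ne0$.

As $d\to\infty$, the angles of $X$ tend to $\pi/3$ in mean square. It thus suffices to prove, for large $k$,
$$\mathbb E(\angle g_2g_1g_3-\pi/3)^2\ge\frac3{4k}-Ck^{-3/2} \tag{9}$$
for independent $g_1,g_2,g_3\sim N(0,\Sigma)$ in $\mathbb R^k$ with $\operatorname{tr}\Sigma=1$. Put $v=\operatorname{tr}\Sigma^2\ge1/k$.

This triangle is the image of the equilateral triangle $f_1,f_2,f_3$ under the matrix $T$ with columns $g_1,g_2,g_3$. The matrix $Z=T^\top T-I$ satisfies (6) with $v$ in place of $1/\ell$. By Lemma 2, the left side of (9) is at least $\frac34v-Cv^{3/2}$. This expression increases for $v$ below an absolute constant $v_0$, so (9) holds when $v\le v_0$.

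If $v>v_0$, the top eigenvalue of $\Sigma$ exceeds $v_0$. With probability bounded below by an absolute constant, both of the following then hold:

- The coordinates of $g_1,g_2,g_3$ along the top eigenvector lie in $[-1,1]$, $[10,\infty)$ and $(-\infty,-10]$, respectively.
- The three orthogonal components have norm at most $2$.

On this event $\langle g_2-g_1,g_3-g_1\rangle\le-81+16<0$, so the angle is obtuse. The left side of (9) is then bounded below by an absolute constant. ∎

### A.4 Proof of Lemma 1

Put
$$A(s)=\tfrac32\delta^2-2\sin^2\delta=6\arctan^2s-\frac{8s^2}{(1+s^2)^2}.$$
We must show that $A+2\psi^2\ge K$. By continuity we may assume $\rho<1$. Replacing $s$ by $|s|$ preserves $A$ and does not increase $|\psi|$, so let $s\in[0,1]$. Note that $|\psi|$ decreases as $s$ moves toward $\rho$.

**Preliminary bounds.** We have $\arctan^2x\ge3x^2/(3+2x^2)$. Indeed, the derivative of $x(1+2x^2/3)^{-1/2}$ is $(1+2x^2/3)^{-3/2}\le(1+x^2)^{-1}$. With $u=s^2$, this gives
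$$2\psi^2\ge\frac{(\rho-s)^2}{D},\qquad D=\frac{(1-\rho s)^2}2+\frac{(\rho-s)^2}3, \tag{10}$$
$$A\ge\frac{18u}{3+2u}-\frac{8u}{(1+u)^2}=-\frac1{10}+\frac{h(u)}{10(3+2u)(1+u)^2}, \tag{11}$$
where $h(u)=182u^3+207u^2-52u+3$. We claim that
$$A(s)\ge-\tfrac1{10}+\tfrac{18}5\big(s-\tfrac13\big)_+^2. \tag{12}$$

First, $h(1/9)=20/729$, $h'(1/9)=20/27$, and $h''\ge414$ on $[0,\infty)$. Taylor's formula gives $h>0$ there, which proves (12) for $s\le1/3$.

For $s=(1+z)/3$ with $0\le z\le2$, we need $h(u)-4z^2(3+2u)(1+u)^2\ge0$. Multiplied by $729$, this expression is
$$20+120z-1904z^2+4852z^3+369z^4-76z^5-190z^6-48z^7-8z^8 .$$

- On $[1,2]$ it is at least $z^3(4852-1904-304-1520-768-256)=100z^3$.
- On $[0,1]$ the terms of degree at least four have nonnegative sum. Since $4852z^3+187z\ge1904z^2$, the remaining cubic is at least $20-67z$. So it is positive on $[0,1/4]$. It is increasing on $[1/4,1]$, and hence positive there too.

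This proves (12).

Finally, $dA/d\delta=3\delta-2\sin2\delta$ is convex on $[0,\pi/2]$ and vanishes at $0$. It is negative at $s=1/4$, where $3\delta<3/2<480/289=2\sin2\delta$. It is positive at $s=1/3$, where $3\delta>1.93>48/25=2\sin2\delta$. So $A$ decreases on $[0,1/4]$ and increases on $[1/3,1]$.

**Case 1: $\rho\le1/4$.** By these monotonicity properties we may assume $\rho\le s\le1/3$. Then $6D\le3+2u$, and (10) and (11) give
$$(3+2u)(A+2\psi^2)\ge\frac{8u^2(4+3u)}{(1+u)^2}-12\rho s+6\rho^2\ge28s^4-12\rho s+6\rho^2 .$$
Since $s^2(1-3\rho^2)\ge0.8s^2\ge0.4s-0.05$, we also have
$$-(3+2u)K=\rho\big(1.5-4.5\rho^2+s^2(1-3\rho^2)\big)\ge\rho(1.45-1.125\rho+0.4s).$$
The two lower bounds add up to
$$28s^4+0.725\rho+0.725\rho+4.875\rho^2-11.6\rho s .$$
This is nonnegative by the AM–GM inequality, because $28\cdot0.725^2\cdot4.875>71>2.9^4$.

**Case 2: $1/4\le\rho\le1/3$.** Here $K(\rho)\le K(1/4)=-13/128<-1/10\le A$.

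**Case 3: $\rho=1/3+w$ with $0\le w<2/3$.** Here $K=-\frac19+\frac32w^2(1+w)$. Let $x$ be the point of $[0,w]$ nearest to $s-1/3$, and evaluate $D$ at $1/3+x$ in place of $s$. By (12), $A\ge-\frac1{10}+\frac{18}5x^2$. By (10) and the monotonicity of $|\psi|$,
$$2\psi^2\ge\frac{(w-x)^2}D\ge\frac92w(w-x)-\frac{81}{16}w^2D .$$
Expanding gives $A+2\psi^2-K\ge a_2x^2-a_1x+a_0$, where
$$\begin{aligned}
a_2&=\tfrac{18}5-\tfrac{63}{32}w^2-\tfrac{27}{16}w^3-\tfrac{81}{32}w^4&&\ge\ b_2:=3.6-2w^2-3.375w^3>0,\\
a_1&=\tfrac92w-\tfrac32w^2-\tfrac{117}{16}w^3+\tfrac{27}{16}w^4&&\le\ b_1:=1.5w(3-w-4w^2),\\
a_0&=\tfrac1{90}+w^2-\tfrac{63}{32}w^4&&\ge\ b_0:=\tfrac1{90}+w^2-2w^4 .
\end{aligned}$$
As $x\ge0$, it suffices to show that $4b_2b_0-b_1^2>0$. Multiplying out,
$$4b_2b_0-b_1^2\ge p(w):=0.16-5.94w^2+13.35w^3+14.95w^4-31.5w^5-20w^6+27w^7 .$$

Put $y=w-1/4$. Polynomial division gives $p(w)=p(1/4)+p'(1/4)\,y+y^2Q(w)$. Here $p(1/4)>0.021$ and $|p'(1/4)|<0.22$, and coefficient by coefficient
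$$Q(w)\ge1.33+14.19w-2.87w^2-36.44w^3-6.5w^4+27w^5 .$$
The last polynomial has second derivative $-5.74+w(540w^2-78w-218.64)$, which is negative on $[0,2/3]$. It exceeds $0.9$ at both endpoints, and hence on the whole interval. Therefore
$$p(w)\ge0.021-0.22|y|+0.9y^2>0,$$
since $0.22^2<4\cdot0.021\cdot0.9$. This completes the proof. ∎
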